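\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Round Complexity of Federated Learning under Imperfectly Known Dynamic Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneity-aware client sampling makes federated learning (FL) consistent when the server knows the link reliability and workload of every client in every round. We determine the cost of knowing them only up to a relative error $\delta$. The server then receives anonymous sums of gradients whose weights vary in $[1-\delta,1]$. For convex clients and a smooth global objective, we find the minimax number of rounds up to a polylogarithmic factor with an absolute exponent. Let $\kappa=LD^2/\epsilon$, where $L$ is the smoothness, $D$ the initial distance and $\epsilon$ the accuracy. Even when all clients share a minimizer, the complexity passes through infinitely many phases, $\kappa^{1/2}$, $\delta\kappa^{3/4}$, $\delta^{5/2}\kappa^{7/8},\dots$, each determined up to a constant. Nesterov's rate is attainable if and only if $\delta=\mathcal O(\kappa^{-1/4})$. For every small fixed $\delta>0$, the complexity is $\kappa/(\log\kappa)^{2\log_2(1/\delta)+\mathcal O(1)}$. Thus the exponent of $\kappa$ jumps from $1/2$ to $1$ under an arbitrarily small dynamic error, whereas a static error leaves it at $1/2$. The lower bound covers randomized protocols, and also deterministic protocols with adaptive sampling over large cohorts. The upper bound is attained by \texttt{FedSlide}, a recursive server-side method with stateless clients. Both bounds extend to heterogeneous data, for all accuracies above a constant multiple of the unavoidable inconsistency floor.
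\end{abstract}

\section{Introduction}
\subsection{Backgrounds}
In FL, a parameter server (PS) trains a model from updates computed by its clients. Clients with better links or more local iterations contribute more to the aggregate, so training follows a reweighted surrogate of the intended objective. This is known as \textit{objective inconsistency} \cite{fednova}. Weng, Ren, Xiao and Skoglund \cite{weng} show that communication and computation act through a single product per client. Their method, \texttt{FedACS}, cancels this product by biased sampling, while aggregation remains anonymous and clients keep no state.

The cancellation requires exact knowledge of the product in every round. It is noted in \cite{weng} that a surrogate which changes between rounds falls outside their convergence guarantees, and imperfect knowledge of the links is left for future work. We ask how accurate this knowledge must be, and what the best protocol can achieve at a given accuracy.

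\subsection{Related Works}
\subsubsection{System Heterogeneity}
\texttt{FedNova} \cite{fednova} normalizes known workloads. Unknown participation can be handled by tracking individual clients or by storing state on them \cite{fedau,fedawe,focus,fedoag}. In over-the-air FL, channel estimation errors multiply the updates by unknown factors, and upper bounds are available for particular algorithms \cite{charles}.

These works do not determine what can be achieved from the anonymous aggregates alone.

\subsubsection{Acceleration with Inexact Gradients}
With exact gradients, the optimal complexity is $\Theta(\sqrt\kappa)$ \cite{ny,nesterov}. Under the additive inexact oracle of \cite{dgn}, fast methods necessarily accumulate error. When the error is at most $\alpha\|\nabla F\|$ with $\alpha\le1/3$, $\mathcal O(\sqrt\kappa+\alpha^2\kappa)$ queries suffice \cite{longtails}. Related guarantees for Byzantine-robust learning appear in \cite{gaucher}. In the same model, Vasin and Gasnikov \cite{vasin} prove a lower bound for linear-span methods with exponent $\pi/(2(\pi-\arcsin\alpha))$, which tends to $1/2$ as $\alpha\to0$.

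A weight error need not be small relative to $\|\nabla F\|$, because local gradients can cancel. It is instead constrained by the convexity of each client, and the results above do not determine its cost.

\subsubsection{Sliding Methods and Hard Instances}
Our method builds on gradient sliding \cite{lan,lanouyang}, which has also been applied recursively to sums of given components \cite{nguyen}. Our lower bound uses resisting oracles and chain functions \cite{ny,nesterov,carmon}, smoothing by infimal convolution \cite{guzman}, and random rotations \cite{ws}.

Two further ideas are needed here. The method slides over a shrunken copy of the objective itself. The hard instance has a true gradient that exposes many coordinates at once, and it becomes a chain only after reweighting.

\subsection{Our Contributions}
\begin{itemize}
\item \textit{Limits of Dynamic Heterogeneous FL:} We prove a lower bound for all protocols that learn from aggregated gradients (Theorem~\ref{thm:lower}). For any fixed weight error it equals $\kappa^{1-o(1)}$, even when all clients are $L$-smooth and share a minimizer.
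\item \textit{A Matching Method:} \texttt{FedSlide} attains the bound without identifying clients or estimating their weights, and it tolerates additional zero-mean noise (Theorem~\ref{thm:upper}).
\item \textit{The Phase Diagram:} Together, the two bounds give the round complexity in terms of the weight error, the data heterogeneity and the accuracy (Theorem~\ref{thm:main}).
\end{itemize}

\section{System Model}
The PS and $M$ clients seek to minimize
\begin{equation}
F(x)=\sum_{m=1}^M\omega_mF_m(x),\qquad x\in\R^d,\quad \omega_m>0,\quad\sum_{m=1}^M\omega_m=1 .
\end{equation}
Unmarked norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}[Convexity and Smoothness]\label{as:1}
Each $F_m$ is convex, differentiable and bounded below. The function $F$ is $L$-smooth and attains its minimum $F^\star$ at a point $x^\star$ with $\|x^\star\|\le D$.
\end{assumption}
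\begin{assumption}[Data Heterogeneity]\label{as:2}
$F^\star-\sum_m\omega_m\inf F_m\le\Gamma$.
\end{assumption}
This measure of heterogeneity is taken from \cite{li}. A problem satisfying both assumptions is called an \textit{instance}.

\subsubsection*{Imperfect Knowledge}
In the model of \cite{weng}, client $m$ has failure probability $q_m^{(r)}$ in round $r$ and accumulates local gradients with coefficients $\boldsymbol a_m^{(r)}$. \texttt{FedACS} samples it with probability proportional to $\omega_m/c_m^{(r)}$, where $c_m^{(r)}=(1-q_m^{(r)})\|\boldsymbol a_m^{(r)}\|_1$. Suppose that an estimate $\hat c_m^{(r)}$ is used instead. To first order in the local learning rate, the mean aggregate is then a known multiple of $\sum_m\omega_m\theta_m^{(r)}\nabla F_m$, where $\theta_m^{(r)}=c_m^{(r)}/\hat c_m^{(r)}$. This motivates the following model.

\subsubsection*{Anonymous Aggregation}
In round $r$, the PS broadcasts a point $x_r$ and receives only
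\begin{equation}\label{eq:oracle}
g_r=\sum_{m=1}^M\omega_m\theta_m^{(r)}\nabla F_m(x_r)+\xi_r,\qquad\theta_m^{(r)}\in[1-\delta,1].
\end{equation}
The weights are unknown to the PS and may depend on the instance and on $x_1,\dots,x_r$. A two-sided relative error reduces to \eqref{eq:oracle} by rescaling. Given the past and the current weights, the noise $\xi_r$ has mean zero and second moment at most $\sigma^2$. All lower bounds are proved with $\xi_r=0$.

\subsubsection*{Round Complexity}
A protocol knows $L,D,\Gamma,\delta$ and $\epsilon$. Its broadcasts and its output $\hat x$ are arbitrary measurable functions of the earlier answers and a random seed. Let $R^\star$ be the least number of rounds in which some protocol guarantees $\E F(\hat x)-F^\star\le\epsilon$, with $\xi_r=0$, for all $d$ and $M$, all instances and all weights. Let $R^\star_{\rm loc}$ be the same quantity when every $F_m$ is also required to be $L$-smooth, as in \cite{weng}.

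\section{Phenomenon of Interest}
Two elementary examples describe the effect of weights that are wrong but do not change. They are function-value counterparts of the inconsistency results in \cite{fednova,weng}.

\begin{example}[Inconsistency Floor]\label{ex:floor}
Let $\Gamma\le LD^2/2$ and $\omega_1=\omega_2=1/2$. Let $\varphi:\R\to\R$ vanish on $(-\infty,-D]$ and have derivative $(\Gamma/D)\min\{1,2+2x/D\}$ elsewhere. The pairs
\[
\big(\varphi(x),\,(1-\delta)\varphi(-x)\big)\quad\text{and}\quad\big((1-\delta)\varphi(x),\,\varphi(-x)\big)
\]
are instances, and they give identical answers under the weights $(1-\delta,1)$ and $(1,1-\delta)$. Evaluation at $\mp D/2$ shows that both optimal values are at most $(6-5\delta)\Gamma/8$. Since $\varphi(x)\ge\Gamma(x/D+3/4)$, the average of the two objectives is everywhere at least $(6-3\delta)\Gamma/8$. Hence $R^\star=\infty$ whenever $\epsilon<\delta\Gamma/4$.
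\end{example}

\begin{example}[Static Errors Preserve Acceleration]
Shift the losses so that $\inf F_m=0$. With constant weights and no noise, the PS receives exact gradients of an $L$-smooth convex function $\tilde F$ with $(1-\delta)F\le\tilde F\le F$. In $R$ rounds, Nesterov's method gives $\tilde F(\hat x)\le\tilde F(x^\star)+\mathcal O(LD^2/R^2)$. For $\delta\le1/2$, it follows that $F(\hat x)-F^\star=\mathcal O(\delta\Gamma+LD^2/R^2)$.
\end{example}

A static error therefore limits the accuracy but not the speed. We show next that a dynamic error also limits the speed, even when $\Gamma=0$.

\section{Theoretical Limits of Dynamic Heterogeneous FL}
\subsection{The Scales of the Problem}
Set $\kappa=LD^2/\epsilon$ and $H=\max\{1,\Gamma/\epsilon\}$. From now on we assume
\begin{equation}\label{eq:range}
\kappa\ge4,\qquad 0<\delta H\le1/48 .
\end{equation}
Example~\ref{ex:floor} shows that a condition of the form $\delta\Gamma=\mathcal O(\epsilon)$ is needed. Define
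\begin{equation}\label{eq:scales}
s_1=\sqrt\kappa,\qquad s_2=\delta\sqrt{Hs_1},\qquad s_{i+1}=\delta\sqrt{s_i}\quad(i\ge2).
\end{equation}
Then $s_{i+1}\le\sqrt{s_i}/48$ for all $i$. The terms exceeding one thus form an initial segment $s_1>\dots>s_k>1$, with $1\le k\le\log_2\log_2\kappa$. By induction, for $i\ge2$,
\begin{equation}\label{eq:identity}
s_1\cdots s_{i-1}s_i^2=\kappa H\delta^{2(i-1)},\qquad s_i=\delta^2(H^2\kappa/\delta^4)^{2^{-i}} .
\end{equation}
The complexity will be governed by
\begin{equation}\label{eq:Pi}
\Pi=s_1s_2\cdots s_k=H\kappa\,\delta^{2k-4}\Big(\frac{\delta^4}{H^2\kappa}\Big)^{2^{-k}}\le\kappa .
\end{equation}

\subsection{Lower Bound for Arbitrary Protocols}
The hard instance divides the coordinates into nested blocks and penalizes differences between neighboring block averages at every level. The coarsest penalty keeps the loss large until the last block is reached. Its gradient would expose a whole block at once, but a small reweighting of the clients conceals that block. Making these clients convex requires curvature, which is supplied by the next finer level. That level is concealed in the same way.

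The first lemma provides a penalty that supplies curvature and has no gradient on differences equal to zero.

\begin{lemma}[Window Penalty]\label{lem:Q}
Let $c\in[0,1]^{2n}$ satisfy $\sum_lc_l=n$. For $v\in\R^{2n}$, define
\begin{equation}\label{eq:Q}
Q(v)=\min_p\big\{2\|p\|_1^2+2\ip cp^2+2n\|v-p\|^2\big\}.
\end{equation}
\begin{enumerate}
\item[(i)] $Q$ is convex and $4n$-smooth, $\sqrt Q$ is a norm, and $Q(v)\ge\frac23\|v\|_1^2$.
\item[(ii)] $Q(v)-\ip cv^2$ is convex and nonnegative.
\item[(iii)] $\|\nabla Q(v)\|_\infty\le6\sqrt{Q(v)}$, and $\partial_lQ(v)=0$ whenever $v_l=0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:Q}.\end{proof}

When $H>1$, we also use the Huber function $V(v)=\min_p\{\|p\|_1+2n\|v-p\|^2\}$. It is nonnegative, convex and $4n$-smooth. It satisfies $V(v)\ge\|v\|_1-1/4$ and $\|\nabla V\|_\infty\le1$, and $\partial_lV(v)=0$ whenever $v_l=0$.

\begin{lemma}[Concealment by Reweighting]\label{lem:hide}
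Let $\zeta\in\{\pm1\}^{2n}$ be a symmetric random vector with $\E\zeta\zeta^\top=\mathbf I$. Let $\nu\ge18$ and $Z=\nu\ip\zeta v$. Consider either of the choices
\begin{align*}
\text{(a)}\quad&P=Q,&&\psi_\zeta=\big(Z+\sqrt{Q+Z^2}\big)^2\ge0,&&\varrho=1;\\
\text{(b)}\quad&P=V,&&\psi_\zeta=V+2Z+2Z^2/H\ge-H/2,&&\varrho=1/H.
\end{align*}
Each $\psi_\zeta$ is convex and $24n\nu^2$-smooth, and $\E\psi_\zeta(v)=P(v)+2\varrho\nu^2\|v\|^2$. For every $v$ and every set $I$ of at most two indices, there are numbers $e_\zeta=-e_{-\zeta}$ with $|e_\zeta|\le18/\nu$ such that
\begin{equation}\label{eq:hide}
2\nabla P(v)+\E[e_\zeta\nabla\psi_\zeta(v)]
\end{equation}
vanishes on $I\cup\{l:v_l=0\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:hide}.\end{proof}

\begin{lemma}[Multiscale Chain]\label{lem:chain}
Let $n_1\ge\dots\ge n_{k'}\ge2$ be integers and let $\nu\ge18$. Put $N=n_1\cdots n_{k'}$, $\lambda_0=1$, $\lambda_i=(4\nu^2)^i/H$ for $i\ge1$, and
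\[
\mathcal L=\frac{32}N\sum_{i=1}^{k'}\lambda_{i-1}n_1\cdots n_{i-1}n_i^2 .
\]
There are $M\le24k'n_1$ convex functions $\phi_m$ on $\R^N$, all vanishing at $0$, whose average $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] $\Phi$ is nonnegative and $\mathcal L$-smooth, and each $\phi_m$ is $5k'\nu^2\mathcal L$-smooth. Moreover, $\frac1M\sum_m\inf\phi_m\ge-H/4$. If $H=1$, every $\phi_m$ is nonnegative.
\item[(ii)] $\Phi(y)\ge3/5$ if $y_l\ge0.95$ for all $l>N/2$.
\item[(iii)] Let $0\le t<N$ and suppose that $y_l=1$ for all $l>t$. There are numbers $e_m$ with $|e_m|\le18/\nu$ and $\sum_me_m=0$ such that $\sum_m(1+e_m)\nabla\phi_m(y)$ is supported on $\{1,\dots,t+1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:chain}.\end{proof}

By (iii), a round reveals at most one new coordinate. By (ii), more than half of the coordinates must be revealed. Taking $n_i$ proportional to $s_i$ gives the lower bound.

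\begin{theorem}[Lower Bound]\label{thm:lower}
Assume \eqref{eq:range} and let $R\le2^{-18k}\Pi$.
\begin{enumerate}
\item[(i)] For every deterministic $R$-round protocol, there are an instance with at most $k\sqrt\kappa$ clients and a fixed sequence of weights for which $F(\hat x)-F^\star>\epsilon$.
\item[(ii)] For every randomized $R$-round protocol, there are an instance and a rule for the weights for which $\E F(\hat x)-F^\star>\epsilon$.
\end{enumerate}
In both cases, every $F_m$ is $kL/\delta^2$-smooth. If $H=1$, all clients share a minimizer.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

A different sampling distribution does not avoid the bound, as long as it is spread over many clients.

\begin{corollary}[Adaptive Biased Sampling]\label{cor:sampling}
Let $K\ge k\delta^{-2}\sqrt\kappa\ln\kappa$. Suppose that a deterministic protocol may also replace $\omega$ in \eqref{eq:oracle} by adaptively chosen probability vectors $p^{(r)}$ with $\max_mp_m^{(r)}\le1/K$. Then Theorem~\ref{thm:lower}(i) still holds, without the bound on the number of clients.
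\end{corollary}
\begin{proof}See Appendix~\ref{ap:sampling}.\end{proof}

\section{\texttt{FedSlide}: Sliding over the Objective Itself}
\subsection{Proposed Method}
Shift the losses so that $\inf F_m=0$. This changes no gradient and gives $0\le F^\star\le\Gamma$. The method rests on the following description of the weight error.

\begin{lemma}[Tangent Bounds]\label{lem:tangent}
Let $f$ be a weighted sum of nonnegative differentiable convex losses, and let $\tilde f$ be obtained by multiplying the losses by factors in $[1-\delta,1]$. The affine tangents $\ell$ and $\tilde\ell$ of $f$ and $\tilde f$ at any common point satisfy
\begin{equation}\label{eq:tangent}
\ell(u)-\delta f(u)\le\tilde\ell(u)\le f(u)\qquad\text{for all }u .
\end{equation}
\end{lemma}
\begin{proof}
Both $\tilde f$ and $f-\tilde f$ are convex. Hence $\tilde\ell\le\tilde f\le f$ and $\ell-\tilde\ell\le f-\tilde f\le\delta f$.
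\end{proof}

The received linear model is thus reliable wherever the loss is small. An accelerated method evaluates this model at distant auxiliary points, where the loss may be large. \texttt{FedSlide} adds a shrunken copy of the loss to the subproblem that selects these points, and solves that subproblem by calling itself.

In Algorithm~\ref{alg}, $f$ is available only through \eqref{eq:oracle}. The function $h$ is a known quadratic with Hessian $\mu\mathbf I$, where $\mu\ge0$. A query to $f_j$ at $v$ is answered by querying $f$ at $(1-\gamma_j)x_{j-1}+\gamma_jv$ and multiplying the answer by $2\delta$. A query at any depth therefore costs one round.

\begin{algorithm}[ht]
\caption{\textsc{Slide}$(f,L,h,z_0,\rho,\gamma)$}\label{alg}
\begin{algorithmic}[1]
\If{$2L\le\rho$}
\State Query $f$ at $z_0$ and receive $g$
\State \Return $\hat x=\hat z=\arg\min_u\{\ip gu+h(u)+\frac\rho2\|u-z_0\|^2\}$
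\EndIf
\State $n=\lceil4\sqrt{2L/\rho}\,\rceil$, \ $A=2n(n+5)$, \ $x_0=z_0$
\For{$j=1,\dots,n$}
\State $\tau_j=4/(j+3)$, \ $\alpha_j=4(j+2)$, \ $\beta_j=\rho A/(2\alpha_j)$, \ $\gamma_j=\max\{\gamma,\tau_j\}$
\State Query $f$ at $y_j=(1-\tau_j)x_{j-1}+\tau_jz_{j-1}$ and receive $g_j$
\State $f_j(v)=(2\delta/\gamma_j)\,f\big((1-\gamma_j)x_{j-1}+\gamma_jv\big)$
\State $h_j(v)=h(v)+\ip{g_j}v+\frac{\beta_j}2\|v-z_{j-1}\|^2$
\State $(v_j,z_j)=\textsc{Slide}(f_j,\,2\delta\gamma_jL,\,h_j,\,z_{j-1},\,\beta_j,\,16\delta)$
\State $x_j=(1-\tau_j)x_{j-1}+\tau_jv_j$
\EndFor
\State $\hat x=\frac1A\big[(n+2)(n+3)x_n+\frac12\sum_{j=2}^n\alpha_jx_{j-1}\big]$
\State $\hat z=\frac1{\rho+\mu}\big[\rho z_n+\frac\mu A\sum_{j=1}^n\alpha_jz_j\big]$
\State \Return $(\hat x,\hat z)$
\end{algorithmic}
\end{algorithm}

The output of \texttt{FedSlide} is the point $\hat x$ returned by
\[
\textsc{Slide}\big(F,\ L,\ 0,\ 0,\ \epsilon/(2D^2),\ 48\delta H\big).
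\]

\subsection{Convergence Analysis}
The next guarantee has the same constants at every depth, so errors do not compound through the recursion.

\begin{lemma}[Guarantee of One Call]\label{lem:call}
Let $f$ be as in Lemma~\ref{lem:tangent} and $L$-smooth, with query noise of second moment at most $\sigma^2$. Let $\delta\le1/48$ and $16\delta\le\gamma\le1$. Algorithm~\ref{alg} terminates, and for every fixed $u$,
\begin{equation}\label{eq:call}
\E\Big[af(\hat x)+h(\hat x)+\frac{\mu+\rho}2\|u-\hat z\|^2\Big]\le bf(u)+h(u)+\frac\rho2\|u-z_0\|^2+\frac{c\sigma^2}\rho
\end{equation}
holds with $(a,b,c)=(1/2,2,1)$ if $\gamma=16\delta$. If $2L>\rho$, it holds with $(a,b,c)=(1-8\delta/\gamma,\ 1+4\delta,\ 5/n)$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:call}.\end{proof}

\begin{theorem}[Convergence of \texttt{FedSlide}]\label{thm:upper}
Suppose that Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:range} hold, and that $\sigma^2\le\epsilon^2\sqrt\kappa/(4D^2)$. For all admissible weights, \texttt{FedSlide} uses at most $320^{k+1}\Pi$ rounds and achieves $\E F(\hat x)-F^\star\le\epsilon$.
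\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

\begin{remark}[Linear Rate]
Let $\Gamma=\sigma=0$ and let $F$ be $\mu_F$-strongly convex. A run with $\epsilon=\mu_FD^2/8$ halves the bound on the distance to $x^\star$. Restarting gives linear convergence, at a cost of $320^{k+1}\Pi$ rounds per halving, evaluated at $\kappa=8L/\mu_F$.
\end{remark}

\section{Optimal Round Complexity}
\begin{theorem}[Phase Diagram]\label{thm:main}
Under \eqref{eq:range}, with $\Pi$ as in \eqref{eq:Pi} and $k\le\log_2\log_2\kappa$,
\begin{equation}\label{eq:main}
2^{-18k}\,\Pi\le R^\star\le320^{k+1}\,\Pi,\qquad 2^{-19k}\delta^2\,\Pi\le R^\star_{\rm loc}\le R^\star .
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] $R^\star=\mathcal O(\sqrt\kappa)$ if and only if $\delta^2H\sqrt\kappa=\mathcal O(1)$.
\item[(ii)] If $\Gamma\le\epsilon$ and $\delta\le\kappa^{-a}$ for some $a>0$, then $R^\star=\Theta(\Pi)$, with constants depending only on $a$.
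\item[(iii)] If $\Gamma\le\epsilon$, $\delta$ is fixed and $\kappa\to\infty$, then both $R^\star$ and $R^\star_{\rm loc}$ are of the form
\[
\frac{\kappa}{(\log\kappa)^{2\log_2(1/\delta)+\mathcal O(1)}},
\]
where the $\mathcal O(1)$ term is eventually bounded by an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

Table~\ref{tab} lists the first phases. The complexity is nondecreasing in $\delta$, so the lower bound $\kappa^{1-o(1)}$ also holds for every fixed $\delta>1/48$.

\begin{table}[ht]
\centering
\caption{The first four phases for $\Gamma\le\epsilon$, each tight up to an absolute constant}\label{tab}
\begin{tabular}{ccc}
\toprule
$k$&Weight error&$R^\star$\\
\midrule
1&$\delta\le\kappa^{-1/4}$&$\kappa^{1/2}$\\
2&$\kappa^{-1/4}<\delta\le\kappa^{-1/12}$&$\delta\,\kappa^{3/4}$\\
3&$\kappa^{-1/12}<\delta\le\kappa^{-1/28}$&$\delta^{5/2}\kappa^{7/8}$\\
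4&$\kappa^{-1/28}<\delta\le\kappa^{-1/60}$&$\delta^{17/4}\kappa^{15/16}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
The bounds are worst-case over the dimension and the weights, and the constants are not optimized. The lower bounds concern a PS that sees only aggregated gradients. They do not cover pilot signals, client-side memory, or the additional information carried by long local runs. Against randomized protocols, the weights in our proof react to the broadcast.
\end{remark}

\section{Conclusion}
Imperfect knowledge of system heterogeneity has two separate costs. It limits the accuracy to order $\delta\Gamma$, and, when the error varies over time, it raises the number of rounds from $\sqrt\kappa$ to essentially $\Pi$. The second cost is present even when the objective is perfectly consistent. Full acceleration requires the products $(1-q_m^{(r)})\|\boldsymbol a_m^{(r)}\|_1$ to be known to relative accuracy $\mathcal O(H^{-1/2}\kappa^{-1/4})$. It remains open to close the factor $\delta^{-2}$ for $R^\star_{\rm loc}$, and to decide whether randomization helps against weights fixed in advance.

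\begin{thebibliography}{99}
\bibitem{fednova} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{weng} S. Weng, C. Ren, M. Xiao, and M. Skoglund, ``Heterogeneity-aware client sampling: A unified solution for consistent federated learning,'' arXiv:2505.11304, 2025.
\bibitem{fedau} S. Wang and M. Ji, ``A lightweight method for tackling unknown participation statistics in federated averaging,'' in \emph{ICLR}, 2024.
\bibitem{fedawe} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, ``Efficient federated learning against heterogeneous and non-stationary client unavailability,'' in \emph{NeurIPS}, 2024.
\bibitem{focus} B. Ying, Z. Li, and H. Yang, ``Exact and linear convergence for federated learning under arbitrary client participation is attainable,'' in \emph{NeurIPS}, 2025.
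\bibitem{fedoag} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832, 2026.
\bibitem{charles} J. Mao, H. Yang, P. Qiu, J. Liu, and A. Yener, ``CHARLES: Channel-quality-adaptive over-the-air federated learning over wireless networks,'' arXiv:2205.09330, 2022.
\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{dgn} O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{longtails} A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, ``LongTails: Automated research in optimization,'' arXiv:2611.13872, 2026.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity,'' arXiv:2602.03329, 2026.
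\bibitem{vasin} A. Vasin and A. Gasnikov, ``Applying potential theory to lower bounds for gradient methods with a relative error oracle,'' arXiv:2611.38643, 2026.
\bibitem{lan} G. Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol. 159, 2016.
\bibitem{lanouyang} G. Lan and Y. Ouyang, ``Accelerated gradient sliding for structured convex optimization,'' \emph{Comput. Optim. Appl.}, vol. 82, 2022.
\bibitem{nguyen} N. T. Nguyen and A. Gasnikov, ``Sliding methods for H\"older-smooth convex--concave minimax optimization with bilinear coupling,'' arXiv:2608.03846, 2026.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, 2015.
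\bibitem{ws} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{ICLR}, 2020.
\bibitem{dr} D. Dubhashi and D. Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Struct. Algorithms}, vol. 13, 1998.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:Q}}\label{ap:Q}
(i) Let $\Theta(p)=2\|p\|_1^2+2\ip cp^2$. As a Moreau envelope of $\Theta$, the function $Q$ is convex and $4n$-smooth. The minimizer $p$ in \eqref{eq:Q} satisfies
\begin{equation}\label{eq:prox}
\nabla Q(v)=4n(v-p)\in\partial\Theta(p).
\end{equation}
By Cauchy--Schwarz,
\[
\|v\|_1^2\le\big(\|p\|_1+\sqrt{2n}\,\|v-p\|\big)^2\le\tfrac32\big(2\|p\|_1^2+2n\|v-p\|^2\big)\le\tfrac32Q(v).
\]
Since $Q$ is also even and homogeneous of degree two, $\sqrt Q$ is a norm.

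(ii) Put $w=v-p$. The expression minimized in \eqref{eq:Q}, minus $\ip cv^2$, equals
\[
2\|p\|_1^2+\ip c{p-w}^2+2\big(n\|w\|^2-\ip cw^2\big).
\]
Because $\|c\|^2\le n$, this is nonnegative and jointly convex in $(p,v)$. Minimization over $p$ preserves both properties.

(iii) By \eqref{eq:prox}, $\partial_lQ(v)=4\|p\|_1\varsigma_l+4\ip cp c_l$, where $\varsigma_l$ is a subgradient of $|\cdot|$ at $p_l$. Since $|\ip cp c_l|\le\|p\|_1$, we obtain
\[
|\partial_lQ(v)|\le8\|p\|_1\le8\sqrt{Q(v)/2}\le6\sqrt{Q(v)},\qquad p_l\,\partial_lQ(v)\ge0 .
\]
If $v_l=0$, then $\partial_lQ(v)=-4np_l$. The last inequality forces $p_l=0$, so $\partial_lQ(v)=0$.

\section{Proof of Lemma~\ref{lem:hide}}\label{ap:hide}
We use the following \emph{summand rule}: if $f$ and $g$ are finite convex functions and $f+g$ is $\Lambda$-smooth, then $f$ is $\Lambda$-smooth. Indeed, $\frac\Lambda2\|\cdot\|^2-f=(\frac\Lambda2\|\cdot\|^2-f-g)+g$ is convex.

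Write $g=\nabla P(v)$, and let $g_I$ agree with $g$ on $I$ and vanish elsewhere. The vector $g-g_I$ vanishes on $I\cup\{l:v_l=0\}$, so it suffices to make \eqref{eq:hide} a multiple of it. Since $e_\zeta$ is odd in $\zeta$, only the part of $\psi_\zeta$ that is odd in $\zeta$ contributes to \eqref{eq:hide}.

\textbf{Case (a).} The function $S=\sqrt{Q+Z^2}$ is a norm with $S\ge|Z|$. Thus $S+Z$ is convex and nonnegative, and its square $\psi_\zeta=Q+2Z^2+2ZS$ is convex. The formula for the mean follows by symmetry. The sum $\psi_\zeta+\psi_{-\zeta}=2Q+4Z^2$ is $(8n+16n\nu^2)$-smooth, so the summand rule gives the smoothness bound.

For $v=0$, take $e_\zeta=0$. Otherwise, the odd part $2ZS$ has gradient
\[
2\nu\,(S+Z^2/S)\,\zeta+(Z/S)\,g .
\]
Set
\[
e'_\zeta=\frac{\ip\zeta{g_I}}{2\nu(S+Z^2/S)},\qquad\chi=\E[e'_\zeta Z/S].
\]
The numbers $e'_\zeta$ are odd in $\zeta$. Lemma~\ref{lem:Q}(iii) gives $|e'_\zeta|\le6/\nu$, and hence $|\chi|\le1/3$. Moreover, $\E[e'_\zeta\nabla\psi_\zeta]=g_I+\chi g$. Take $e_\zeta=-2e'_\zeta/(1+\chi)$. Then $|e_\zeta|\le18/\nu$, and \eqref{eq:hide} equals $2(g-g_I)/(1+\chi)$.

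\textbf{Case (b).} Convexity, smoothness and the mean are immediate. The odd part has gradient $2\nu\zeta$. Take $e_\zeta=-\ip\zeta{g_I}/\nu$. Then $|e_\zeta|\le2/\nu$, and \eqref{eq:hide} equals $2(g-g_I)$.

\section{Proof of Lemma~\ref{lem:chain}}\label{ap:chain}
In this appendix we write $k$ for $k'$.

\textbf{Blocks and windows.} For $0\le i\le k$, divide the coordinates into consecutive blocks of length $B_i=n_{i+1}\cdots n_k$, so that $B_0=N$ and $B_k=1$. Let $\bar y_{i,j}$ be the average of $y$ over block $j\in\{1,\dots,N/B_i\}$, and put $\bar y_{i,j}=0$ for $j\le0$. The differences $\Delta_{i,j}=\bar y_{i,j}-\bar y_{i,j-1}$ are linear in $y$ and satisfy
\begin{equation}\label{eq:op}
\sum_j\Delta_{i,j}^2\le4\|y\|^2/B_i .
\end{equation}
For $i<k$, $n=n_{i+1}$ and $1\le j\le N/B_i$, define the \emph{window}
\[
v_{i,j}=\big(\Delta_{i+1,(j-2)n+l}\big)_{l=1}^{2n}.
\]
Each difference lies in at most two windows, and these are consecutive. Telescoping gives
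\begin{equation}\label{eq:refine}
\Delta_{i,j}=\frac1n\sum_{a=1}^n\big(\bar y_{i+1,(j-1)n+a}-\bar y_{i+1,(j-2)n+a}\big)=\ip c{v_{i,j}},
\end{equation}
where $c_l=\frac1n|\{a\in\{1,\dots,n\}:a<l\le a+n\}|$. These coefficients lie in $[0,1]$ and sum to $n$.

\textbf{The objective.} At level $i$, apply Lemma~\ref{lem:hide} with this $c$ and $n=n_{i+1}$. Use case (b) if $i=0$ and $H>1$, and case (a) otherwise. Denote the resulting objects by $P_i$, $\psi_{i,\zeta}$ and $\varrho_i$, and note that $\lambda_i\varrho_i\nu^2=\lambda_{i+1}/4$. Define
\[
\Phi(y)=\sum_{i=0}^{k-1}\lambda_i\sum_jP_i(v_{i,j}).
\]
By \eqref{eq:op}, the term of level $i$ is $32\lambda_in_{i+1}/B_{i+1}$-smooth. These constants sum to $\mathcal L$.

Under the hypothesis of (ii), $\|v_{0,1}\|_1\ge\bar y_{1,n_1}\ge0.95$, because $B_1\le N/2$. The lower bounds on $Q$ and $V$ then give $\Phi(y)\ge3/5$. This proves (ii).

\textbf{The clients.} If $k=1$, take a single client with loss $\Phi$. Now let $k\ge2$. Let $\zeta$ be uniform over the rows of a Sylvester--Hadamard matrix of order in $[2n_1,4n_1)$ and their negatives. At level $i$, use the first $2n_{i+1}$ entries of $\zeta$. This vector satisfies the hypotheses of Lemma~\ref{lem:hide}. Put
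\[
G=\Phi-\sum_{i=0}^{k-2}\frac{\lambda_i}2\sum_j\E\psi_{i,\zeta}(v_{i,j}).
\]
If $o_{i,j}\le2$ is the number of windows containing $\Delta_{i,j}$, then
\[
G=\frac12P_0(v_{0,1})+\frac{\lambda_{k-1}}2\sum_jP_{k-1}(v_{k-1,j})+\sum_{i=1}^{k-1}\frac{\lambda_i}2\sum_j\Big(P_i(v_{i,j})-\frac{o_{i,j}}2\Delta_{i,j}^2\Big).
\]
By \eqref{eq:refine} and Lemma~\ref{lem:Q}(ii), $G$ is convex and nonnegative. By the summand rule, it is $\mathcal L$-smooth.

The clients are the triples $m=(i,b,\zeta)$ with $0\le i\le k-2$ and $b\in\{0,1,2\}$. Their losses are
\[
\phi_{i,b,\zeta}=G+\tfrac32(k-1)\lambda_i\sum_{j\equiv b\ (\mathrm{mod}\ 3)}\psi_{i,\zeta}(v_{i,j}).
\]
There are at most $24kn_1$ clients, and their average loss is $\Phi$. The windows of one client are disjoint. By \eqref{eq:op}, its smoothness is therefore at most
\[
\mathcal L+\tfrac32(k-1)\lambda_i\cdot96\nu^2n_{i+1}/B_{i+1}\le5k\nu^2\mathcal L .
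\]
A loss can be negative only if $H>1$ and $(i,b)=(0,1)$. These clients form a fraction $1/(3(k-1))$ of the total, and their losses are at least $-\frac34(k-1)H$. This proves (i).

\textbf{The chain property.} Let $y_l=1$ for $l>t$. We choose $e_{i,b,\zeta}$ odd in $\zeta$. Then $\sum_me_m=0$, and $\frac1M\sum_m(1+e_m)\nabla\phi_m(y)$ equals
\begin{equation}\label{eq:sum}
\lambda_{k-1}\sum_j\nabla_yP_{k-1}(v_{k-1,j})+\sum_{i=0}^{k-2}\frac{\lambda_i}2\sum_j\sum_{l}(w_{i,j})_l\,\nabla_y(v_{i,j})_l ,
\end{equation}
where
\[
w_{i,j}=2\nabla P_i(v_{i,j})+\E\big[e_{i,\,j\bmod3,\,\zeta}\,\nabla\psi_{i,\zeta}(v_{i,j})\big].
\]
For $k=1$, take $e_1=0$; the second sum is then empty.

We have $\Delta_{k,l}=0$ for $l\ge t+2$, and $\nabla P_{k-1}$ vanishes on zero entries. Hence the first sum in \eqref{eq:sum} is supported on $\{1,\dots,t+1\}$.

Fix $i\le k-2$ and let $J=\lceil t/B_{i+1}\rceil$. For $l\le J-1$, the linear form $\Delta_{i+1,l}$ involves only the first $t$ coordinates. For $l\ge J+2$, its value at $y$ is zero. The windows of level $i$ are of three kinds.
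\begin{itemize}
\item A window whose indices are all at most $J-1$ contributes only to the first $t$ coordinates, whatever the weights.
\item A window whose indices are all at least $J+2$ has $v_{i,j}=0$. Here $i\ge1$, because the single window of level $0$ contains the index $J$. Thus $P_i$ and every $\psi_{i,\zeta}$ are minimized at $v_{i,j}$, and $w_{i,j}=0$, whatever the weights.
\item The remaining windows meet $\{J,J+1\}$. They are consecutive and at most three in number, so their residues $b$ are distinct. For each of them, choose $e_{i,b,\zeta}$ by Lemma~\ref{lem:hide}, with $I$ the positions of $J$ and $J+1$ in that window. Then $w_{i,j}$ vanishes on all differences of index at least $J$.
\end{itemize}
Set all other $e_{i,b,\zeta}$ to zero. Different levels use different clients, so these choices are compatible. The second sum in \eqref{eq:sum} is then supported on $\{1,\dots,t\}$, which proves (iii).

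\section{Proof for Theorem~\ref{thm:lower}}\label{ap:lower}
\textbf{Parameters.} Let $k'\le k$ be the number of indices with $s_i\ge2^{17}$. If $k'=0$, then $R=0$. In that case one of the single-client instances $\frac L2(x\pm D)^2$ has expected error at least $LD^2/2>\epsilon$.

Otherwise, apply Lemma~\ref{lem:chain} with $\nu=72/\delta$ and $n_i=\lfloor2^{-16}s_i\rfloor$ for $i\le k'$. Then $N\ge2^{-17k}\Pi$, so $R\le N/2$. Since $4\nu^2\delta^2<2^{15}$, the first identity in \eqref{eq:identity} and $s_1^2=\kappa$ give
\[
\lambda_{i-1}n_1\cdots n_{i-1}n_i^2\le2^{15(i-1)}2^{-16(i+1)}\kappa=2^{-31-i}\kappa .
\]
For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\R^d$, set
\[
y(x)=\mathbf1-\frac{\sqrt N}DU^\top x,\qquad F_m(x)=2\epsilon\,\phi_m(y(x)),\qquad\omega_m=\frac1M .
\]
The minimum $F^\star=0$ is attained at $x^\star=DU\mathbf1/\sqrt N$, which has norm $D$. The smoothness of $F$ is at most $2\epsilon N\mathcal L/D^2\le2^{-25}L$. That of each $F_m$ is at most $5k\nu^22^{-25}L\le kL/(2\delta^2)$. If $H=1$, then $x^\star$ minimizes every $F_m$. If $H>1$, the heterogeneity is at most $\epsilon H/2\le\Gamma$. Finally, $M\le24\cdot2^{-16}k\sqrt\kappa$.

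We use weights $\theta_m=(1-\delta/2)(1+e_m)$ with $|e_m|\le18/\nu=\delta/4$. They lie in $[1-\delta,1]$.

\textbf{Deterministic protocols.} Let $d=2N$. After the broadcast $x_r$, choose a unit vector $u_r$ orthogonal to $x_1,\dots,x_r$ and $u_1,\dots,u_{r-1}$. All later columns will also be orthogonal to $x_r$. Hence $y(x_r)$ is already determined, and its entries of index at least $r$ equal one. Lemma~\ref{lem:chain}(iii), with $t=r-1$, supplies weights for which the answer is a combination of $u_1,\dots,u_r$ that does not depend on the later columns. Give this answer.

After round $R$, choose the remaining columns orthogonal to all broadcasts, to the output $\hat x$ and to the earlier columns. This is possible because $N+R+1\le2N$. The resulting instance and weight sequence reproduce the run. Since $y(\hat x)_l=1$ for $l>R$, Lemma~\ref{lem:chain}(ii) gives $F(\hat x)\ge1.2\epsilon$.

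\textbf{Randomized protocols.} We add clients whose weights can remove small perturbations exactly. Write $\Delta_l(x)=y(x)_l-y(x)_{l-1}$, with $y(x)_0=0$, and put
\[
W_1=\sum_{l=1}^N\Delta_l^2,\qquad W_2=(\|x\|-D)_+^2,\qquad W=W_1+W_2 .
\]
The function $\sqrt W$ is convex and at least $|\Delta_l|$. The $2N+1$ losses $W$ and $(\sqrt W\pm\Delta_l)^2$ are therefore convex and nonnegative, and they vanish at $x^\star$. Their sum is $\Psi=(2N+3)W_1+(2N+1)W_2$, so they are smooth by the summand rule.

Halve the old $\omega_m$ and double the old losses. Divide the remaining mass equally among the new clients, and scale their losses equally so that they add $\eta\Psi$ to $F$. For a small enough $\eta>0$, independent of $d$ and $U$, all smoothness requirements still hold. The optimal value and the heterogeneity are unchanged. Below, $c_0,\dots,c_3$ are positive constants independent of $d$ and $U$.

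Suppose that $W(x)>0$. Give the pair $(\sqrt W\pm\Delta_l)^2$ the perturbations $\pm\tilde e_l$, where $|\tilde e_l|\le\delta/(8N)$. Give the client $W$ the perturbation $-2\sum_l\tilde e_l\Delta_l/\sqrt W$, whose absolute value is at most $\delta/4$. Apart from the common factor $1-\delta/2$, this changes the answer by exactly
\[
4\eta\sqrt W\sum_l\tilde e_l\nabla\Delta_l .
\]
The vectors $\nabla\Delta_l$ form a basis of the range of $U$, with a Gram matrix independent of $d$ and $U$. The new weights can thus add any vector in this range of norm at most $c_0\sqrt{W(x)}$.

For a broadcast $x$ in round $r$, let $x'=x-\sum_{l\ge r}\ip{u_l}xu_l$. Take $e_m$ from Lemma~\ref{lem:chain}(iii) at $y(x')$ with $t=r-1$. With $F_m$ denoting the $M$ original losses, define the \emph{ideal answer} as $1-\delta/2$ times
\begin{equation}\label{eq:ideal}
\frac1M\sum_{m=1}^M(1+e_m)\nabla F_m(x')+\eta(2N+3)\nabla W_1(x')+\eta(2N+1)\nabla W_2(x).
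\end{equation}
It depends only on $x$ and $u_1,\dots,u_r$.

Draw $U$ uniformly, run the protocol on the ideal answers, and write $x_{R+1}=\hat x$. Then $x_r$ depends only on the seed and $u_1,\dots,u_{r-1}$. Given these, each $u_l$ with $l\ge r$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality, the event
\[
|\ip{u_l}{x_r}|\le d^{-1/4}\|x_r\|\quad\text{for all }r\le R+1\text{ and }l\ge r
\]
has probability at least $1-N^2\sqrt d/(d-N)$, which exceeds $0.9$ for large $d$.

Work on this event, with $d$ large. If $\|x_r\|\ge2D$, then $\sqrt{W(x_r)}\ge\|x_r\|/2$. Otherwise $y(x_r)_N\ge1/2$, so $\sqrt{W(x_r)}\ge1/(2\sqrt N)$. In both cases $W(x_r)>0$ and $\sqrt{W(x_r)}\ge c_1\|x_r\|$. Replacing $x_r'$ by $x_r$ in \eqref{eq:ideal}, with the same $e_m$, gives an admissible answer. This replacement changes \eqref{eq:ideal} by a vector in the range of $U$ of norm at most $c_2d^{-1/4}\|x_r\|$. For large $d$, the new weights can cancel that vector.

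Let the weights produce the ideal answer whenever this correction is admissible, and equal one otherwise. On the event above, the real and ideal runs coincide. Since $F\ge\eta W_2$, either $F(\hat x)\ge1.2\epsilon$ or $\|\hat x\|\le c_3$. In the latter case, for large $d$, we have $y(\hat x)_l\ge0.95$ for all $l>R$, and again $F(\hat x)\ge1.2\epsilon$. Thus $\E F(\hat x)\ge1.08\epsilon$, and the same bound holds for some fixed $U$.

\section{Proof for Corollary~\ref{cor:sampling}}\label{ap:sampling}
The case $k'=0$ is unchanged. Otherwise, take $M'\ge K$ equally weighted clients, with $M'$ a multiple of $M$. Run the deterministic construction of Appendix~\ref{ap:lower}, answering as there regardless of $p^{(r)}$. This fixes the losses $F_m$, the weights $\theta_m^{(r)}$ and the vectors $p^{(r)}$.

Assign each of the $M$ losses to exactly $M'/M$ clients, uniformly at random. The objective is still $F$. Let $\pi_m^{(r)}$ be the $p^{(r)}$-mass of the clients holding $F_m$. Then $K\pi_m^{(r)}$ is a sum of negatively associated variables in $[0,1]$, with mean $K/M$. Such a sum $X$ satisfies $\Pr(|X-\E X|>a\E X)\le2\exp(-a^2\E X/3)$ for $0<a<1$ \cite{dr}. By a union bound, $|M\pi_m^{(r)}-1|\le\delta/8$ holds for all $m$ and $r$, except with probability at most
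\[
2MR\exp\big(-\delta^2K/(192M)\big)\le\kappa^3\kappa^{-14}<1 .
\]
Fix an assignment with this property. In round $r$, give each client holding $F_m$ the weight $\theta_m^{(r)}/(M\pi_m^{(r)})$. Since $\theta_m^{(r)}\in[1-3\delta/4,\,1-\delta/4]$, this weight lies in $[1-\delta,1]$. All answers are reproduced, and so is the output.

\section{Proof of Lemma~\ref{lem:call}}\label{ap:call}
\textbf{Termination.} Call $\mathcal K=2L/\rho$ the \emph{ratio} of a call. If $\mathcal K>1$, then $5\le n\le5\sqrt{\mathcal K}$, $\sum_j\alpha_j=A$ and $\rho A\ge64L$. Consequently,
\begin{equation}\label{eq:beta}
\beta_j\ge2L\tau_j,\qquad\beta_j\ge\rho n/4 .
\end{equation}
The function $f_j$ is a weighted sum of nonnegative convex losses and is $2\delta\gamma_jL$-smooth. Its query noise has second moment at most $4\delta^2\sigma^2$. By \eqref{eq:beta}, the ratio of the inner call satisfies
\begin{equation}\label{eq:ratio}
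4\delta\gamma_jL/\beta_j\le\max\{2\delta,\ 2\delta\gamma\sqrt{\mathcal K}\}.
\end{equation}
The recursion therefore has finite depth, and we prove \eqref{eq:call} by induction on this depth. Expectations are conditional on the history at the start of the call. They are finite because the gradients grow at most linearly.

\textbf{Base case.} Let $2L\le\rho$. Smoothness, \eqref{eq:tangent} and Young's inequality give
\begin{align*}
(1-\delta)f(\hat x)&\le f(u)+\ip{g-\xi}{\hat x-u}+\tfrac\rho4\|\hat x-z_0\|^2\\
&\le f(u)+\ip g{\hat x-u}+\tfrac\rho2\|\hat x-z_0\|^2+\ip\xi{u-z_0}+\|\xi\|^2/\rho .
\end{align*}
The point $\hat x$ minimizes a $(\mu+\rho)$-strongly convex function, so
\[
\ip g{\hat x-u}+h(\hat x)+\tfrac\rho2\|\hat x-z_0\|^2+\tfrac{\mu+\rho}2\|u-\hat x\|^2\le h(u)+\tfrac\rho2\|u-z_0\|^2 .
\]
Adding and taking expectations gives \eqref{eq:call} with $(1-\delta,1,1)$. Since $f\ge0$, it also holds with $(1/2,2,1)$.

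\textbf{One outer step.} Let $2L>\rho$. Let $\ell$ and $\tilde\ell$ be the tangents at $y_j$, so that $\tilde\ell$ has slope $g_j-\xi_j$. Put $w_j=(1-\gamma_j)x_{j-1}+\gamma_jv_j$. Then $x_j=(1-\tau_j/\gamma_j)x_{j-1}+(\tau_j/\gamma_j)w_j$, with $\tau_j\le\gamma_j\le1$. By convexity and \eqref{eq:tangent},
\begin{align*}
\ell(x_j)&\le\Big(1-\frac{\tau_j}{\gamma_j}\Big)f(x_{j-1})+\frac{\tau_j}{\gamma_j}\big(\tilde\ell(w_j)+\delta f(w_j)\big),\\
\tilde\ell(w_j)&\le(1-\gamma_j)f(x_{j-1})+\gamma_j\tilde\ell(v_j).
\end{align*}
Also, $x_j-y_j=\tau_j(v_j-z_{j-1})$ and $(\delta/\gamma_j)f(w_j)=\frac12f_j(v_j)$. Smoothness and \eqref{eq:beta} now yield
\begin{equation}\label{eq:step1}
f(x_j)\le(1-\tau_j)f(x_{j-1})+\tau_j\Big[\tilde\ell(v_j)+\tfrac12f_j(v_j)+\tfrac{\beta_j}4\|v_j-z_{j-1}\|^2\Big].
\end{equation}
As in the base case,
\begin{equation}\label{eq:step2}
\tilde\ell(v_j)\le f(u)+\ip{g_j}{v_j-u}+\tfrac{\beta_j}4\|v_j-z_{j-1}\|^2+\ip{\xi_j}{u-z_{j-1}}+\|\xi_j\|^2/\beta_j .
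\end{equation}
In the rest of the proof, inequalities hold in expectation. The function $h_j$ has Hessian $(\mu+\beta_j)\mathbf I$, so the induction hypothesis gives
\begin{multline}\label{eq:step3}
\tfrac12f_j(v_j)+h(v_j)+\ip{g_j}{v_j-u}+\tfrac{\beta_j}2\|v_j-z_{j-1}\|^2+\big(\beta_j+\tfrac\mu2\big)\|u-z_j\|^2\\
\le2f_j(u)+h(u)+\beta_j\|u-z_{j-1}\|^2+4\delta^2\sigma^2/\beta_j .
\end{multline}
Since $f$ is convex and nonnegative and $\gamma_1=1$,
\begin{equation}\label{eq:step4}
2f_j(u)\le4\delta f(u)+\mathbf1_{\{j\ge2\}}\frac{4\delta}\gamma f(x_{j-1}).
\end{equation}
Let $\varphi=f+h$ and $C=(1+4\delta)f(u)+h(u)+5\sigma^2/(\rho n)$. Combine \eqref{eq:step1}--\eqref{eq:step4} with the convexity of $h$ and the bound $(1+4\delta^2)/\beta_j\le5/(\rho n)$. This gives
\begin{multline}\label{eq:step5}
\varphi(x_j)\le(1-\tau_j)\varphi(x_{j-1})\\
+\tau_j\Big[C+\mathbf1_{\{j\ge2\}}\frac{4\delta}\gamma f(x_{j-1})+\beta_j\|u-z_{j-1}\|^2-\big(\beta_j+\tfrac\mu2\big)\|u-z_j\|^2\Big].
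\end{multline}

\textbf{Summation.} Multiply \eqref{eq:step5} by $\Lambda_j=(j+2)(j+3)$ and sum over $j$. We have $\tau_1=1$ and
\[
\Lambda_j\tau_j=\alpha_j,\qquad\Lambda_{j-1}-\Lambda_j(1-\tau_j)=\alpha_j/2,\qquad\alpha_j\beta_j=\rho A/2 .
\]
With the convex function $\varphi_-=(1-8\delta/\gamma)f+h\le\varphi$, we obtain
\[
\Lambda_n\varphi_-(x_n)+\sum_{j=2}^n\frac{\alpha_j}2\varphi_-(x_{j-1})+\frac{\rho A}2\|u-z_n\|^2+\frac\mu2\sum_{j=1}^n\alpha_j\|u-z_j\|^2\le AC+\frac{\rho A}2\|u-z_0\|^2 .
\]
Since $\Lambda_n+\sum_{j=2}^n\alpha_j/2=A$, Jensen's inequality gives \eqref{eq:call} with $(1-8\delta/\gamma,\ 1+4\delta,\ 5/n)$. For $\gamma=16\delta$, this implies \eqref{eq:call} with $(1/2,2,1)$ and completes the induction.

\section{Proof for Theorem~\ref{thm:upper}}\label{ap:upper}
\textbf{Accuracy.} The top call has $\mathcal K=4\kappa$, $n\ge8\sqrt\kappa$ and $\gamma=48\delta H\le1$. Thus $1-8\delta/\gamma\ge5/6$. Lemma~\ref{lem:call}, with $u=x^\star$ and $0\le F^\star\le\Gamma$, gives
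\[
\frac56\big(\E F(\hat x)-F^\star\big)\le\frac{12\delta}\gamma\Gamma+\frac{\rho D^2}2+\frac{5\sigma^2}{\rho n}\le\frac\epsilon4+\frac\epsilon4+\frac{5\epsilon}{16}<\frac56\epsilon .
\]

\textbf{Rounds.} Assign depth $1$ to the top call. We claim that every call at depth $i$ has ratio at most $\max\{1,1024s_i^2\}$. This is clear for $i=1$. At depth $2$, the second term of \eqref{eq:ratio} is $192s_2^2$. A call at depth $i\ge2$ has $\gamma=16\delta$. If it recurses, that term is at most $32\delta^2\cdot32s_i=1024s_{i+1}^2$. This proves the claim.

Since $s_{k+2}\le1/48$, every call at depth $k+2$ uses one round. Let $R_i\ge1$ bound the cost of a call at depth $i$. A call that recurses makes at most $160s_i$ queries and the same number of inner calls. We may therefore take $R_{k+2}=1$ and $R_i=320\max\{1,s_i\}R_{i+1}$, which gives $R_1=320^{k+1}\Pi$.

\section{Proof for Theorem~\ref{thm:main}}\label{ap:main}
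The bounds on $R^\star$ are Theorems~\ref{thm:lower} and~\ref{thm:upper}, and $R^\star_{\rm loc}\le R^\star$ holds by definition.

For the lower bound on $R^\star_{\rm loc}$, let $t=\delta^2/k$ and apply Theorem~\ref{thm:lower} with $tL$ in place of $L$. Each $s_i$ is multiplied by $t^{2^{-i}}$. Hence the number of scales does not increase, and the new value of $\Pi=\prod_i\max\{1,s_i\}$ is at least $t\Pi$. Every client in the resulting instance is $L$-smooth, so
\[
R^\star_{\rm loc}\ge2^{-18k}t\,\Pi\ge2^{-19k}\delta^2\Pi .
\]
If $t\kappa<4$, Theorem~\ref{thm:lower} does not apply, but the claimed bound is then below one. It holds because at least one round is needed, as shown at the start of Appendix~\ref{ap:lower}.

(i) We have $s_2^2=\delta^2H\sqrt\kappa$, and $s_{i+1}\le\sqrt{s_i}/48$ implies $2^k\le4\max\{1,\log_2s_2\}$. If $s_2$ is bounded, so are $k$ and $\Pi/\sqrt\kappa$. If $s_2\to\infty$, then $R^\star/\sqrt\kappa\ge s_2/(4\log_2s_2)^{18}\to\infty$.

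(ii) For $k\ge2$, \eqref{eq:identity} gives $1<s_k\le\delta\kappa^{2^{-k}}$, so $2^k<1/a$. Thus $k$ is bounded in terms of $a$.

(iii) Here $1<s_k\le\delta^{-2}$. For fixed $\delta$, \eqref{eq:identity} gives $k=\log_2\log\kappa+\mathcal O_\delta(1)$, and therefore
\[
\Pi=\kappa\,\delta^{2k-2}/s_k=\Theta_\delta\big(\kappa\,(\log\kappa)^{-2\log_2(1/\delta)}\big).
\]
The factors $2^{-19k}\delta^2$ and $320^{k+1}$ in \eqref{eq:main} are $\Omega_\delta((\log\kappa)^{-19})$ and $\mathcal O_\delta((\log\kappa)^{9})$, respectively. This proves the claim.

\end{document}
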